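\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\N}{\mathsf{N}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\Ax}{\mathit{Ax}}
\newcommand{\lab}[1]{\xrightarrow{#1}}
\newcommand{\PS}{\mathrm{PSPACE}}
\newcommand{\EX}{\mathrm{EXPTIME}}

\begin{document}

\title{Linear Intransitive Temporal Logic of Knowledge $LTK_r$:
Exact Complexity of Admissibility, Rules with Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Exact Complexity of Admissibility in $LTK_r$}
\institute{}
\maketitle

\begin{abstract}
We study admissible inference rules in $LTK_r$, the linear logic of knowledge
with reflexive intransitive time, for each fixed number $k$ of agents.
Lukyanchuk and Rybakov stated that admissibility of rules without parameters is
decidable in this logic. We determine its exact complexity, and we also settle
the problem for rules with parameters, that is, with letters which substitutions
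leave fixed. Without parameters, admissibility is $\PS$-complete for $k\le1$
and $\EX$-complete for $k\ge2$. With parameters, it is decidable if and only if
$k\le1$: it is $\mathrm{coNEXP}^{\mathrm{NP}}$-complete for $k\le1$ and
$\Pi^0_1$-complete for $k\ge2$. One parameter suffices for both of these lower
bounds. The decision algorithms come from a single criterion, stated in terms
of a finite graph built from the rule.

\medskip\noindent
{\bf Keywords:} temporal logic, multi-agent knowledge, admissible rules,
parameters, unification, complexity
\end{abstract}

\section{Introduction}

Logics that combine time and knowledge are a standard tool for describing
agents who take part in a computation \cite{fagin}. To reason in such a logic
one needs its theorems, and one also needs to know which inference rules may be
used without producing new theorems. These are the \emph{admissible} rules of
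Lorenzen \cite{lor}. It is often useful to let a rule contain
\emph{parameters}: letters that denote given facts and are not affected by
substitution. Admissibility with parameters includes the problem of solving
logical equations with coefficients.

Friedman \cite{fri} asked whether admissibility in intuitionistic logic is
decidable. Rybakov gave a positive answer for this logic and for many transitive
modal logics (see \cite{ryb}), and Ghilardi \cite{ghi} found another approach
through unification. Je\v r\'abek \cite{jer1,jer2} determined the complexity
for large classes of transitive logics, with and without parameters. On the
negative side, Wolter and Zakharyaschev \cite{wz} proved undecidability for
$\mathbf K$ with the universal modality.

Less is known for intransitive linear time. Rybakov \cite{ryb2} treated
admissibility in a non-transitive version of linear temporal logic. Balbiani and
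Tinchev \cite{bt} placed parameter-free unifiability for $\mathbf{Alt}_1$ in
$\PS$, and Bashmakov \cite{bas} studied unification in the presence of the
universal modality. Van Gool \cite{vg} announced that unifiability with
parameters is decidable in the logic whose only modality is ``next''. The logic
$LTK_r$ was axiomatized in \cite{lrim}. The main theorem of Lukyanchuk and
Rybakov \cite{lr} states that admissibility of parameter-free rules in $LTK_r$
is decidable, and their article \cite{lr2} gives a necessary condition and a
sufficient condition for admissibility. We know of no earlier complexity
classification for this problem, and of no decision procedure for rules of
$LTK_r$ with parameters.

In this paper we prove that admissibility in $LTK_r$ with $k$ agents is complete
for the following classes, where
$\Pi_2^{\exp}=\mathrm{coNEXP}^{\mathrm{NP}}$.
\begin{center}
\begin{tabular}{c|c|c}
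 & \ without parameters\ \ & \ with parameters\ \ \\ \hline
$k\le1$\ \ & $\PS$ & $\Pi_2^{\exp}$\\
$k\ge2$\ \ & $\EX$ & $\Pi^0_1$
\end{tabular}
\end{center}
The upper right entry is the principal one. As a consequence we also obtain the
exact complexity of unifiability with parameters in the logic of ``next''. The
proofs do not use the results of \cite{lr,lr2}.

Several ideas are borrowed. Viewing a unifier for ``next'' as a homomorphism
from a de Bruijn graph comes from the work of van Gool, Marti and Sweering (see
\cite{vg}). Our conditions (S2) and (S3) are versions of their
power-connectedness and cycle-connectedness. Lemma~\ref{window} proves their
sufficiency in the stronger form needed here. Only words of polynomial length
are tested, which gives the upper bound, and prescribed detours are allowed,
which lets us refute the conclusion of a rule. The markers in that proof are
Krieger's \cite{kri}. The undecidability proof adapts the substitution of
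\cite{wz} to the well-known modal encoding of semigroup presentations.

\section{Preliminary Information}

Fix $k\ge0$. There are countably many \emph{variables} and countably many
\emph{parameters}; both are called letters. Formulas are built from letters by
the Boolean connectives and $\Box_T,\Box_\sim,\Box_1,\dots,\Box_k$. Diamonds are
abbreviations. The \emph{time degree} $td(\varphi)$ is the nesting depth of
$\Box_T$ in $\varphi$, and $\varphi$ is \emph{time-free} if $td(\varphi)=0$.

A \emph{cluster} is a nonempty set with equivalence relations $R_1,\dots,R_k$.
A \emph{valued cluster} also carries a valuation of the letters. A \emph{model}
is a sequence $M=M_0M_1M_2\dots$ of valued clusters. At a point $w\in M_t$:
\begin{itemize}
\item $\Box_i\varphi$ is true if $\varphi$ is true throughout the $R_i$-class of $w$;
\item $\Box_\sim\varphi$ is true if $\varphi$ is true throughout $M_t$;
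\item $\Box_T\varphi$ is true if $\varphi$ is true throughout $M_t$ and $M_{t+1}$.
\end{itemize}
The logic $LTK_r$ consists of the formulas true at all points of all models.
Finite sequences are also allowed in \cite{lr}. They give the same logic, since
repeating the last cluster forever changes no truth value.

The truth of $\varphi$ in $M_t$ depends only on the sequence
$M_t\dots M_{t+td(\varphi)}$. In particular, a time-free formula can be evaluated
in a single valued cluster. Put
\[
\N\varphi:=\Box_T\Box_\sim\varphi\vee
(\neg\Box_\sim\varphi\wedge\Diamond_T\Box_\sim\varphi),\qquad
\N^0\varphi:=\Box_\sim\varphi,\qquad \N^{j+1}\varphi:=\N\N^j\varphi .
\]
Considering the two possible values of $\Box_\sim\varphi$ in $M_t$, we see that
$\N\varphi$ is true at a point of $M_t$ iff $\varphi$ is true throughout
$M_{t+1}$. So $\N^j\varphi$ says the same about $M_{t+j}$.

A \emph{substitution} $\sigma$ replaces variables by arbitrary formulas and fixes
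the parameters. The model $\sigma M$ arises from $M$ by giving each variable $x$
the truth set of $\sigma x$. Thus $\varphi$ holds at a point of $\sigma M$ iff
$\sigma\varphi$ holds at that point of $M$.

\begin{definition}
A substitution $\sigma$ \emph{unifies} $\varphi$ if $\sigma\varphi\in LTK_r$. A
rule $\alpha/\beta$ is \emph{admissible} if every unifier of $\alpha$ unifies
$\beta$.
\end{definition}

Several premises can be joined into one by conjunction. A formula $\alpha$ is
unifiable iff $\alpha/\bot$ is not admissible.

The class $\Sigma_2^{\exp}=\mathrm{NEXP}^{\mathrm{NP}}$ consists of the problems
solvable in time $2^{\mathrm{poly}}$ by an existential phase followed by a
universal phase. The complements of these problems form $\Pi_2^{\exp}$.
Hardness refers to polynomial-time many-one reductions, and for $\Pi^0_1$ to
computable ones. We use the following known results.

\begin{enumerate}
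\item[(F1)] \cite{fw} Two words indexed by $\mathbb Z$, with periods $p$ and
$p'$, are equal if they agree at $p+p'-1$ consecutive positions.
\item[(F2)] (\cite{hem}; see also \cite[Fact 2.1]{wz}) Validity in $\mathbf K$
with the universal modality is $\EX$-complete.
\item[(F3)] \cite[Theorem 2.3]{jer2} It is $\Sigma_2^{\exp}$-complete to decide
the truth of sentences
\begin{equation}\label{sent}
\exists U\,\forall V\,\exists t_1,\dots,t_m\in\{0,1\}^l\ \
\varphi\big((t_j,U(t_j),V(t_j))_{j\le m}\big).
\end{equation}
Here $U,V$ range over functions $\{0,1\}^l\to\{0,1\}$, the number $l$ is given in
unary, and $\varphi$ is a Boolean formula in the displayed bits.
\item[(F4)] \cite{post} The word problem for finitely presented semigroups, with
the presentation as part of the input, is $\Sigma^0_1$-complete.
\end{enumerate}

\section{Construction of the Graph $G(r)$}

Fix a rule $r=\alpha/\beta$ of length $|r|$. Let $X$ be its set of variables,
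$P$ its set of parameters, and $\Sigma$ the set of subformulas of $\alpha$ and
$\beta$. In this section we assume that \emph{$k\le1$ or $P=\emptyset$}.

\medskip\noindent{\it Step 1: states.}
For a model $M$, let $\st_t(M)$ be the set of $\psi\in\Sigma$ true throughout
$M_t$. Given $q,q'\subseteq\Sigma$, think of $q'$ as this set at the present
moment and of $q$ as this set at the next moment. Define $\psi^{q,q'}$ by
induction on $\psi\in\Sigma$. The translation fixes letters and commutes with the
Boolean connectives and $\Box_1,\dots,\Box_k$, and
\[
(\Box_\sim\chi)^{q,q'}=\begin{cases}\top&\chi\in q',\\ \bot&\text{otherwise,}\end{cases}
\qquad
(\Box_T\chi)^{q,q'}=\begin{cases}\top&\chi\in q\cap q',\\ \bot&\text{otherwise.}\end{cases}
\]
Consider the time-free formula
\[
\theta_{q,q'}:=\bigwedge_{\psi\in q'}\Box_\sim\psi^{q,q'}\wedge
\bigwedge_{\psi\in\Sigma\setminus q'}\neg\Box_\sim\psi^{q,q'} .
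\]

\begin{lemma}\label{run}
Let $M$ be a model and $q_0,q_1,\ldots\subseteq\Sigma$. Then $q_t=\st_t(M)$ for
all $t$ iff $M_t\models\theta_{q_{t+1},q_t}$ for all $t$.
\end{lemma}

\begin{proof}
Under either assumption, we show by induction on $\psi$ that, for all $t$,
(i) $\psi$ and $\psi^{q_{t+1},q_t}$ are true at the same points of $M_t$, and
(ii) $\psi\in q_t$ iff $\psi$ is true throughout $M_t$.
For $\psi=\Box_\sim\chi$ and $\psi=\Box_T\chi$, (i) follows from (ii) for $\chi$.
The other cases of (i) are immediate. Given (i), either assumption yields (ii).
Finally, (i) and (ii) together imply both conditions of the lemma. \qed
\end{proof}

A \emph{state} is a subset of $\Sigma$ containing $\alpha$. Write $q\to q'$ if
$\theta_{q,q'}$ is true in some valued cluster. Note that edges point backwards
in time.

\medskip\noindent{\it Step 2: the alphabet.}
We define a finite set $A$ of finite clusters carrying valuations of $P$. To each
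valued cluster $D$ we assign a cluster $a(D)\in A$ and a surjective p-morphism
$D\to a(D)$ that preserves the values of $P$.

If $P=\emptyset$, then $A=\{\bullet\}$, where $\bullet$ is the one-point cluster,
and the map is constant.

Suppose $P\ne\emptyset$ and $k=1$. An element $a\in A$ is a nonempty family of
nonempty sets $K\subseteq\{0,1\}^P$. Its points are the pairs $(K,v)$ with
$v\in K\in a$. The valuation at $(K,v)$ is $v$, and two points are
$R_1$-related iff they have the same $K$. For $w\in D$, let $v(w)$ be the
assignment to $P$ at $w$, and let $K(w)$ be the set of assignments occurring in
the $R_1$-class of $w$. Put $a(D)=\{K(w):w\in D\}$. The p-morphism is
$w\mapsto(K(w),v(w))$. If $\hat v$ is the conjunction of literals describing $v$,
the preimage of $(K,v)$ is defined by
\[
\hat v\wedge\bigwedge_{u\in K}\Diamond_1\hat u\wedge
\bigwedge_{u\notin K}\neg\Diamond_1\hat u .
\]
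For $k=0$ we do the same with $\Diamond_\sim$ in place of $\Diamond_1$, allowing
only families with one member.

In every case the preimage of each point is defined by a time-free formula. By
applying $\Diamond_\sim$ to these formulas, we can also express each condition
$a(D)=a$ by a time-free formula.

\medskip\noindent{\it Step 3: labelled edges.}
For states $q,q'$ and $a\in A$, write $q\lab{a}q'$ if some valuation of $X$ on
$a$ makes $\theta_{q,q'}$ true. The graph $G(r)$ consists of the states, the
relation $\to$, and the relations $\lab{a}$. Clearly $q\lab{a}q'$ implies
$q\to q'$.

\section{Construction of Window Functions}

A substitution sees only a bounded part of the future. We therefore need to
choose paths in $G(r)$ by looking at a bounded window of labels. In this section
we work with an arbitrary finite graph whose edges are labelled by a finite
nonempty alphabet $A$.

\begin{definition}
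A set $H$ of $n\ge1$ vertices is \emph{stable} if the following conditions hold,
all paths being taken inside $H$.
\begin{enumerate}
\item[{\rm(S1)}] Every $q\in H$ has an $a$-successor in $H$ for every $a\in A$.
\item[{\rm(S2)}] There is $\rho:H^2\to\{0,\dots,n^2\}$ such that, for all distinct
$q_1,q_2\in H$ and all $a\in A$, there are respective $a$-successors
$q_1',q_2'\in H$ with $\rho(q_1',q_2')<\rho(q_1,q_2)$.
\item[{\rm(S3)}] For every word $w$ over $A$ with $1\le|w|\le n^3$ there is
$e\in H$ such that $w$ labels a path from $e$ to $e$, and from every $q\in H$
some power of $w$ labels a path to $e$.
\end{enumerate}
\end{definition}

Condition (S2) has the following meaning. Two tokens stand on $H$, symbols of
$A$ are announced one at a time, and after each symbol we move both tokens along
edges with that label. Then (S2) holds iff from every initial position we can
force the tokens to meet within a bounded number of moves. Indeed, decreasing
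$\rho$ makes them meet within $n^2$ moves. Conversely, let $\rho$ be the least
number of moves that suffices against all announcements. Its values form an
initial segment of $\mathbb N$, so they are less than $n^2$.

\begin{lemma}\label{window}
Let $H$ be stable, $n=|H|$, and let $B$ be a finite set with $|B|\ge2$. Let
$\pi:B\to A$ and $h:H\times B\to H$ be any maps. There are $d\ge1$,
$f:B^d\to H$ and $v\in B^d$ such that, for every $b\in B^{\mathbb Z}$, the
vertices $q_i=f(b_{i-d+1}\dots b_i)$ satisfy:
\begin{enumerate}
\item[{\rm(a)}] for every $i$, either $q_{i-1}\lab{\pi(b_i)}q_i$ or
$q_i=h(q_{i-1},b_i)$;
\item[{\rm(b)}] if $b_{s-d+1}\dots b_s=v$, then $q_i=h(q_{i-1},b_i)$ for
$s<i\le s+n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $L=n^3$.

\smallskip\noindent{\it Step 1: merging.}
Place a token on each vertex of $H$, and number the tokens. We move them as
symbols of $A$ arrive, in $n-1$ phases of $n^2$ moves. In phase $j$ the first $j$
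tokens move as one and are brought together with token $j+1$ by (S2). All other
moves are fixed choices provided by (S1), and the tokens already joined stay
together. Since $(n-1)n^2\le L-n$, this gives a deterministic \emph{merging
strategy} after whose first $L-n$ moves all tokens occupy one vertex.

\smallskip\noindent{\it Step 2: periodic words.}
Let $y\in B^{\mathbb Z}$ have least period $p\le L$. Form the graph on
$H\times\mathbb Z_p$ with an edge from $(q,i-1)$ to $(q',i)$ whenever
$q\lab{\pi(y_i)}q'$. By (S1), and by (S3) for $\pi(y_1)\dots\pi(y_p)$, it has a
cycle of length $p$ that is reachable from every vertex. This cycle has exactly
one vertex over each element of $\mathbb Z_p$.

Choose an outgoing edge at every vertex: the edge of the cycle if the vertex lies
on it, and otherwise the first edge of a shortest path to the cycle. The chosen
edges lead to the cycle in fewer than $np$ steps. They define maps
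$g^y_i:H\to H$, $p$-periodic in $i$, such that
\begin{equation}\label{steer}
q\lab{\pi(y_i)}g^y_i(q),\qquad
g^y_{i+nL}\circ\dots\circ g^y_{i+1}\ \text{ is constant.}
\end{equation}
We make this choice for one word in each orbit of the shift and transport it to
the other words of the orbit. This is well defined because $p$ is the least
period.

\smallskip\noindent{\it Step 3: markers.}
Call a word in $B^{2L}$ \emph{regular} if it has a period at most $L$. Given
$b\in B^{\mathbb Z}$, call a position $i$ regular if its window
$b_{i-2L+1}\dots b_i$ is regular. Such a window extends to a word
$y(i)\in B^{\mathbb Z}$ of period at most $L$. By (F1), $y(i)$ is unique, and
$y(i)=y(i+1)$ whenever both positions are regular.

List the irregular words of length $2L$ as $u_1,\dots,u_c$. There is at least one:
take $2L-1$ equal symbols followed by a different symbol. Two occurrences of the
same $u_j$ are more than $L$ apart, since otherwise their distance would be a
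period of $u_j$. Put $Z_0=\emptyset$. Obtain $Z_j$ from $Z_{j-1}$ by adding every
position that has window $u_j$ and is at distance more than $L$ from all elements
of $Z_{j-1}$.

Distinct elements of $Z_c$ are more than $L$ apart, and every irregular position
is within distance $L$ of $Z_c$. By induction on $j$, whether $i\in Z_j$ is
determined by the symbols within distance $(j+1)L$ of $i$. Put $\Delta=(c+1)L$ and
call $s$ a \emph{marker} if $s-\Delta\in Z_c$. Then:
\begin{itemize}
\item distinct markers are more than $L$ apart;
\item whether $s$ is a marker is determined by $b_{s-2\Delta}\dots b_s$;
\item if $i$ is irregular, there is a marker in $[i,i+2\Delta]$.
\end{itemize}

\smallskip\noindent{\it Step 4: the process.}
The \emph{block} of a marker $s$ is the interval $(s,s+L]$. Blocks are disjoint.
A position outside all blocks is \emph{free}; in particular, markers are free.
Starting from a free position $j$ and any $q_j\in H$, define $q_i$ for $i>j$ as
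follows.
\begin{itemize}
\item If $s<i\le s+n$ for a marker $s$, put $q_i=h(q_{i-1},b_i)$.
\item If $s+n<i\le s+L$ for a marker $s$, let $q_i$ be the position, under the
merging strategy on $\pi(b_{s+n+1})\dots\pi(b_i)$, of the token that started at
$q_{s+n}$.
\item If $i$ is free and regular, put $q_i=g_i^{y(i)}(q_{i-1})$.
\item If $i$ is free and irregular, let $q_i$ be a fixed $\pi(b_i)$-successor of
$q_{i-1}$ in $H$.
\end{itemize}
Put $J=nL+2\Delta+L$. We claim that $q_i$ does not depend on $q_j$ when
$i\ge j+J$. If there is a marker $s\in[j,j+nL+2\Delta]$, then $q_{s+L}$ does not
depend on $q_j$, by Step~1. Otherwise the positions $j+1,\dots,j+nL$ are all free
and regular, and $q_{j+nL}$ does not depend on $q_j$, by (\ref{steer}). In both
cases the later values are determined by this value and by $b$. This proves the
claim.

Now define $q_i$ for every $i\in\mathbb Z$ by starting the process at any free
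$j\le i-J$. The result does not depend on $j$, because a process started earlier
restricts to a process started at any later free position. We can choose
$j\in[i-J-L,i-J]$. Hence $q_i$ is a function $f$ of the last
$d=J+2L+2\Delta+1$ symbols. The function does not depend on $i$, since the whole
construction commutes with shifts.

Property (a) holds by construction. Some $b$ has an irregular position, and hence
a marker $s$. Take $v=b_{s-d+1}\dots b_s$. Since $d>2\Delta$, every occurrence of
$v$ in any word ends at a marker. This gives (b). \qed
\end{proof}

\section{Decidability with Respect to Admissible Inference Rules}

\begin{theorem}\label{crit}
Suppose that $k\le1$ or that $r=\alpha/\beta$ has no parameters. Then $r$ is not
admissible in $LTK_r$ iff $G(r)$ has a stable set $H$ such that
\begin{enumerate}
\item[{\rm(S4)}] from every $q\in H$, some $\to$-path inside $H$ leads to a state
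not containing $\beta$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Necessity.} Let $\sigma$ unify $\alpha$ but not $\beta$. Put
$s(M)=\st_0(\sigma M)$, and let $H$ be the set of all $s(M)$, where $M$ ranges
over models. Each $s(M)$ contains $\alpha$. Choose $d>td(\sigma\psi)$ for all
$\psi\in\Sigma$. Then $s(M)$ depends only on the first $d$ clusters of $M$.

For $a\in A$, let $\hat a$ be $a$ with all letters outside $P$ false. Write $DM$
for the model $M$ with the valued cluster $D$ placed in front. By
Lemma~\ref{run}, and because $\sigma$ fixes the parameters,
\[
s(M)\to s(DM),\qquad s(M)\lab{a}s(\hat aM).
\]
This gives (S1). To make tokens on $s(M)$ and $s(M')$ meet, place $\hat a$ in
front of both models whenever $a$ is announced. They meet within $d$ moves, so
(S2) holds. For $w=a_1\dots a_p$, put $W=\hat a_p\dots\hat a_1$ and
$e=s(WWW\dots)$. Then $w$ labels a path from $e$ to $e$, and $w^d$ labels a path
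from $s(M)$ to $s(W^dM)=e$. This is (S3). Finally, take a model $M^*$ refuting
$\sigma\beta$ in its first cluster. There is a $\to$-path in $H$ from $s(M)$ to
$s(M^*_0\dots M^*_{d-1}M)=s(M^*)$, and $\beta\notin s(M^*)$. This is (S4).

\smallskip
\emph{Sufficiency.} Let $n=|H|$. Choose $\nu:H\to H$ with $q\to\nu(q)$ for all
$q$. If $\beta\in q$, let $\nu(q)$ be the next state on a shortest path in $H$ to
a state not containing $\beta$. Otherwise take any successor in $H$. For every
$q\in H$, one of $q,\nu(q),\dots,\nu^n(q)$ does not contain $\beta$.

Take a variable $z\notin X$. The \emph{observation} of a valued cluster $D$ is
\[
o(D)=\big(a(D),\ \{q\in H:D\models\theta_{q,\nu(q)}\},\ \epsilon\big),
\]
where $\epsilon$ is the truth value of $\Box_\sim z$ in $D$. Let $B$ be the finite
set of all observations. The last component ensures $|B|\ge2$. Put
$\pi(a,Y,\epsilon)=a$. Let $h(q,(a,Y,\epsilon))$ be $\nu(q)$ if $q\in Y$, and an
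$a$-successor of $q$ in $H$ otherwise. Take $d,f,v$ from Lemma~\ref{window}.

For a model $M$, put
\[
q_t=f\big(o(M_{t+d-1})\dots o(M_{t+1})\,o(M_t)\big).
\]
Apply Lemma~\ref{window}(a) to any $b$ with $b_{-t}=o(M_t)$ for $t\ge0$. It shows
that, for every $t$,
\begin{equation}\label{alt}
q_{t+1}\lab{a(M_t)}q_t\qquad\text{or}\qquad M_t\models\theta_{q_{t+1},q_t}.
\end{equation}
For every labelled edge $q\lab{a}q'$, fix a valuation of $X$ on $a$ that
witnesses it. Define a model $M'$ by changing the valuation of $X$ in $M$ as
follows. If the first alternative in (\ref{alt}) holds at $t$, pull the fixed
witness back along the p-morphism $M_t\to a(M_t)$. Otherwise leave $M_t$
unchanged. P-morphisms preserve truth, so $M'_t\models\theta_{q_{t+1},q_t}$ for
all $t$. By Lemma~\ref{run}, $\st_t(M')=q_t$.

There is a single substitution $\sigma$ with $M'=\sigma M$ for all $M$. Indeed,
each value of $o$ is described by a time-free formula. So for each triple
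$(q,a,q')$ there is a formula $\kappa_{q,a,q'}$, built from these formulas with
$\N^0,\dots,\N^d$ and Boolean connectives, which holds at a point of $M_t$ iff
$(q_{t+1},a(M_t),q_t)=(q,a,q')$. For $x\in X$ put
\[
\sigma x=\bigvee_{q,a,q'}(\kappa_{q,a,q'}\wedge\delta^x_{q,a,q'}).
\]
If $q\lab{a}q'$, the formula $\delta^x_{q,a,q'}$ defines the preimage of the set
where the fixed witness makes $x$ true. Otherwise it is $x$. Since every $q_t$
contains $\alpha$, the substitution $\sigma$ unifies $\alpha$.

It remains to refute $\sigma\beta$. Let $q=f(v)$. Choose valued clusters
$E_1,\dots,E_d$ with $o(E_1)\dots o(E_d)=v$. For $1\le j\le n$, choose
$D_j\models\theta_{\nu^{j-1}(q),\nu^j(q)}$. Let $M$ begin with
$D_n\dots D_1E_d\dots E_1$. Then $q_n=q$, and Lemma~\ref{window}(b) gives
$q_{n-j}=\nu^j(q)$ for $0\le j\le n$. One of these states does not contain
$\beta$, so $\sigma\beta$ fails in $M$. \qed
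\end{proof}

Without parameters the criterion takes a simple form.

\begin{corollary}\label{free}
For any $k$, a parameter-free rule $r=\alpha/\beta$ is not admissible iff $G(r)$
has a state $e$ with $e\lab{\bullet}e$, and a $\to$-path from $e$ to a state not
containing $\beta$, such that every state on this path has a
$\lab{\bullet}$-path to $e$.
\end{corollary}

\begin{proof}
For necessity, use (S3) with $w=\bullet$, and then (S4). For sufficiency, let $H$
consist of all states with a $\lab{\bullet}$-path to $e$. Moving to $e$ and
waiting there gives (S1)--(S3). Continuing along the given path gives (S4). \qed
\end{proof}

We now estimate the cost of computing edges.

\begin{lemma}\label{edges}
The relation $q\to q'$ is decidable in time $2^{\mathrm{poly}(|r|)}$. For $k\le1$
it is in $\mathrm{NP}$.
\end{lemma}

\begin{proof}
Write $\theta_{q,q'}$ as
$\Box_\sim\chi_0\wedge\bigwedge_{j\ge1}\Diamond_\sim\chi_j$, where the $\chi_j$
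contain only the modalities $\Box_1,\dots,\Box_k$. We use Pratt's elimination
method \cite{pratt}. A \emph{type} is a truth assignment to the subformulas of
the $\chi_j$ that respects the Boolean connectives, makes $\chi_0$ true, and makes
$\psi$ true whenever it makes some $\Box_i\psi$ true. Two types are $R_i$-related
if they agree on all formulas $\Box_i\psi$. Repeatedly delete a type if it makes
some $\Box_i\psi$ false while no remaining $R_i$-related type makes $\psi$ false.

Types realized in a cluster satisfying $\Box_\sim\chi_0$ are never deleted. The
surviving types, if there are any, form a cluster in which each point realizes
itself. So $\theta_{q,q'}$ is satisfiable iff some type survives and each
$\chi_j$ is true in a surviving type.

For $k\le1$, a satisfying cluster can be reduced to polynomial size. Keep one
witness for each $\chi_j$, $j\ge0$. If $k=1$, also keep, in the $R_1$-class of each
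witness, one counterexample to each $\Box_1$-subformula that is false there. \qed
\end{proof}

The alphabet $A$ can be very large. For $k=1$, even one of its clusters can have
doubly exponentially many points. The next lemma removes this difficulty.

\begin{lemma}\label{small}
Let $k\le1$.
\begin{enumerate}
\item[{\rm(a)}] The relation $q\lab{a}q'$ is decidable in time polynomial in
$2^{|r|}$ and the number of points of $a$.
\item[{\rm(b)}] For each $a\in A$ there is $a'\in A$ with $2^{O(|r|)}$ points such
that the relations $\lab{a}$ and $\lab{a'}$ coincide.
\end{enumerate}
\end{lemma}

\begin{proof}
Regard $a$ as a family of classes $K$, each with at most $2^{|P|}$ points. Fix
$q,q'$. The \emph{trace} of a valuation of $X$ on $K$ is the set of
$\psi\in\Sigma$ such that $\psi^{q,q'}$ is true throughout $K$. It does not depend
on the other classes. Thus $q\lab{a}q'$ iff we can choose one trace for each
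$K\in a$ so that their intersection is $q'$.

(a) To test whether $g\subseteq\Sigma$ is a trace on $K$, turn each
$\psi\in\Sigma$ into a Boolean formula by replacing its outermost modal
subformulas with constants. Treat $\Box_\sim\chi$ and $\Box_T\chi$ as before, and
replace $\Box_1\chi$ by $\top$ if $\chi\in g$ and by $\bot$ otherwise. For $v\in K$
and $u\in\{0,1\}^X$, let $g(v,u)$ be the set of $\psi$ whose Boolean formula is
true under $v$ and $u$. By induction on subformulas, as in Lemma~\ref{run}, a
valuation $(u_v)_{v\in K}$ has trace $g$ iff $\bigcap_{v\in K}g(v,u_v)=g$.

Both tests therefore ask us to choose one subset of $\Sigma$ from each of several
families, with a prescribed intersection. We scan the families in turn and store
the intersections attainable so far. There are at most $2^{|\Sigma|}$ of these,
which gives the time bound.

(b) Only $k=1$ needs a proof. Call $K$ \emph{safe} for $(q,q')$ if some trace on
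$K$ includes $q'$. Put one member of $a$ into $a'$, and then do the following for
every pair $(q,q')$. If $a$ has an unsafe member, add one such member to $a'$. If
$q\lab{a}q'$, fix a witnessing choice of traces, and for each
$\psi\in\Sigma\setminus q'$ add a class whose chosen trace omits $\psi$. In all,
$a'$ has at most $1+|\Sigma|\,4^{|\Sigma|}$ classes.

If $q\lab{a}q'$, the fixed choice restricts to a witness for $q\lab{a'}q'$.
Conversely, if $q\lab{a'}q'$, all members of $a'$ are safe. By construction, all
members of $a$ are then safe, so a witness for $a'$ extends to $a$. \qed
\end{proof}

\begin{theorem}\label{upper}
Admissibility of parameter-free rules is in $\EX$ for every $k$, and in $\PS$ for
$k\le1$. Admissibility of rules with parameters is in $\Pi^0_1$ for every $k$,
and in $\Pi_2^{\exp}$ for $k\le1$.
\end{theorem}

\begin{proof}
Without parameters, $\lab{\bullet}$ is tested by Boolean satisfiability. By
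Lemma~\ref{edges}, we can construct $G(r)$ and check Corollary~\ref{free} in
exponential time. For $k\le1$, we guess $e$ and then guess the required paths one
state at a time. This uses polynomial space, and Savitch's theorem applies.

In particular, $LTK_r$ is decidable: $\varphi$ is a theorem iff $\top/\varphi$ is
admissible, with parameters read as variables. Enumerating substitutions gives
the $\Pi^0_1$ bound.

Let $k\le1$ and allow parameters. By Lemma~\ref{small}(b), it suffices to check
(S1)--(S3) for elements of $A$ of size $2^{O(|r|)}$. To verify non-admissibility,
existentially choose $H$ and the function $\rho$, and check (S4) by
Lemma~\ref{edges}. Then universally choose one such small $a\in A$, and a word $w$
of at most $|H|^3$ small elements of $A$. Compute their edge relations by
Lemma~\ref{small}(a). Conditions (S1) and (S2) for $a$ can now be checked
directly. Condition (S3) for $w$ is a reachability test for the composite of the
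edge relations along $w$, restricted to $H$. Since $|H|\le2^{|r|}$, everything
takes exponential time. So non-admissibility is in $\Sigma_2^{\exp}$. \qed
\end{proof}

\section{Lower Bounds and Undecidability}

We begin with two bounds that use only time. Operators are applied to tuples of
formulas componentwise.

\begin{lemma}\label{pspace}
For every $k$, admissibility of parameter-free rules is $\PS$-hard.
\end{lemma}

\begin{proof}
Given Boolean formulas $T(\bar x,\bar y)$ and $F(\bar x)$, it is $\PS$-complete to
decide whether some $T$-path leads from $\bar0$ to a vector satisfying $F$. (Let
the vectors encode configurations of a machine with polynomial space.) Put
$\bar u=\Box_\sim\bar x$ and
\[
\alpha=(\bar u=\bar0)\vee\big(T(\N\bar x,\bar u)\wedge\bar u\ne\N\bar x\big),
\qquad\beta=\neg F(\bar u),
\]
where equality of tuples abbreviates a conjunction of equivalences.

Suppose $\bar0=v_0,\dots,v_m$ is such a path, without repetitions. At moment $t$,
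let $j\le\infty$ be the number of consecutive moments $t,t+1,\dots$ at which
$\Box_\sim z$ holds. Let $\sigma\bar x$ take the value $v_j$ throughout $M_t$ if
$j\le m$, and the value $\bar0$ otherwise. This is definable from
$\N^0z,\dots,\N^mz$. If $1\le j\le m$, the count at moment $t+1$ is $j-1$. So
$\sigma$ unifies $\alpha$. It does not unify $\beta$, because $j=m$ is possible.

Conversely, let $\sigma$ unify $\alpha$, and let $\sigma\beta$ fail in the first
cluster of $M$. Since $td(\sigma\beta)$ is finite, we may assume that the sequence
$M$ is eventually constant. The value of $\bar u$ in $\sigma M$ is then eventually
constant, and $\alpha$ forces this constant to be $\bar0$. Going back to moment
$0$, each value is either $\bar0$ or a $T$-successor of the value before it. Hence
a vector satisfying $F$ is reachable from $\bar0$.

So the path exists iff $\alpha/\beta$ is not admissible. The lemma follows because
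$\PS$ is closed under complement. \qed
\end{proof}

\begin{lemma}\label{sigma}
For every $k$, unifiability of formulas with one parameter is
$\Sigma_2^{\exp}$-hard.
\end{lemma}

\begin{proof}
Take a sentence (\ref{sent}). We first encode it by a labelled graph.

\smallskip\noindent{\it Step 1: the graph.}
Let $A=\{0,1\}^l\times\{0,1\}$. In a symbol $(i,y)$ we call $i$ the \emph{index}
and compare indices as binary numbers. A vertex is a tuple
\[
s=(i,y,u,\tau,c,e),\qquad \tau=(t_j,u_j,y_j)_{j\le m},
\]
where $i,t_j\in\{0,1\}^l$, the \emph{colour} $c$ lies in $\{0,1\}^2$, and the other
entries are bits. The tuple $\tau$ is a proposed witness for $\varphi$, and $e$ is
an error flag. Call $s$ \emph{sound} if $\varphi(\tau)$ holds and, in addition,
$e=1$ whenever $t_j=i$ and $(u_j,y_j)\ne(u,y)$ for some $j$. Put $s\lab{a}s'$ iff
$s'$ is sound, $a=(i',y')$, and:
\begin{enumerate}
\item[(E1)] if $i'=i$, then $u'=u$;
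\item[(E2)] if $i'>i$, then $\tau'=\tau$, $c'=c$ and $e'\ge e$;
\item[(E3)] if $i'\le i$ and $e=1$, then $c'\ne c$.
\end{enumerate}
A step with $i'\le i$ is a \emph{cut}. A \emph{solution} is a map $f$ from $A^d$ to
vertices, for some $d\ge1$, such that
$f(a_1\dots a_d)\lab{a_{d+1}}f(a_2\dots a_{d+1})$ for all $a_1,\dots,a_{d+1}\in A$.

\smallskip\noindent{\it Step 2: if there is a solution, then {\rm(\ref{sent})} is true.}
Every value of $f$ is sound, and its first two entries form the last symbol of
the argument. Let $U(i)$ be the $u$-entry of $f((i,0)^d)$. If a word ends in a
symbol with index $i$, append $d$ copies of $(i,0)$ and apply (E1). This shows that
every value of $f$ with index $i$ has $u=U(i)$.

Given $V$, list the symbols $(i,V(i))$ in increasing order of $i$, and repeat the
list periodically. Applying $f$ to the windows of this word gives a path of
period $2^l$, with one cut in each period. By (E2) and periodicity, $\tau$ and $c$
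are constant along the path. By (E3), $e=0$ just before each cut, so by (E2) we
have $e=0$ everywhere. Every index occurs on the path. Soundness therefore gives
$u_j=U(t_j)$ and $y_j=V(t_j)$ for all $j$, as well as $\varphi(\tau)$.

\smallskip\noindent{\it Step 3: if {\rm(\ref{sent})} is true, then there is a solution.}
Fix a witness $U$ and a tuple $\tau_0$ satisfying $\varphi$. Let $H$ be the set of
sound vertices with $u=U(i)$. It is nonempty, and (E1) is automatic inside it. We
show that $H$ is stable.

For (S1), take $e'=1$, keep $\tau$, and change the colour exactly at cuts.

For (S2), note that after one symbol two tokens have the same index. Within $2^l$
further symbols there is a cut. At this cut move both tokens to the same vertex,
with tuple $\tau_0$, flag $1$, and a colour different from both present colours.

For (S3), read a nonempty word $w$ cyclically. Its cuts divide it into runs of
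strictly increasing indices, and there is at least one cut. If there are at least
two, colour the runs so that cyclically consecutive runs get different colours,
and use $\tau_0$ and $e=1$ throughout. If there is exactly one, the indices in $w$
are distinct, so some $V$ satisfies $V(i)=y$ for all symbols $(i,y)$ of $w$.
Choose $t_1,\dots,t_m$ for this $V$ by (\ref{sent}). Use
$\tau=(t_j,U(t_j),V(t_j))_{j\le m}$, a constant colour, and $e=0$ throughout. In
both cases we get a closed path $C$ in $H$ labelled by $w$.

Now start at any vertex of $H$ and read $www\dots$. After the first symbol our
cuts coincide with those of $C$. At the next cut, choose a colour different both
from our present colour and from the colour that $C$ takes at the following cut.
At that following cut we may step onto $C$. Follow $C$ to the end of a copy of
$w$. This proves (S3).

Lemma~\ref{window}, with $B=A$, with $\pi$ the identity, and with $h(q,a)$ an
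$a$-successor of $q$ in $H$, now gives a solution.

\smallskip\noindent{\it Step 4: the formula.}
Vertices are bit strings of polynomial length, and symbols are bit strings of
length $\ell=l+1$. The relation $s\lab{a}s'$ is given by a Boolean formula
$\varepsilon(s;a;s')$ of polynomial size. With a parameter $p$ and a tuple $\bar x$
of variables, put
\[
\alpha_0=\varepsilon\big(\N^\ell\bar x;\ \N^0p,\dots,\N^{\ell-1}p;\ \N^0\bar x\big).
\]
In a given model, let $a_t\in A$ list the values of $\Box_\sim p$ at the moments
$t,\dots,t+\ell-1$.

If $f$ is a solution, let $\sigma\bar x$ take the value
$f(a_{t+(d-1)\ell}\dots a_{t+\ell}\,a_t)$ throughout $M_t$. This is definable with
the operators $\N^j$, and $\sigma$ unifies $\alpha_0$.

Conversely, let $\sigma$ unify $\alpha_0$. Consider models consisting of one-point
clusters in which all letters except $p$ are false. Choose $d$ so that $d\ell$
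exceeds the time degrees of the formulas $\sigma\bar x$. The value of
$\sigma\bar x$ at moment $t$ is then $f(a_{t+(d-1)\ell}\dots a_t)$ for a function $f$
independent of $t$. The symbols $a_{d\ell},\dots,a_\ell,a_0$ can be chosen
arbitrarily, so the truth of $\sigma\alpha_0$ at moment $0$ says that $f$ is a
solution.

Finally, we avoid the exponential length of the abbreviations $\N^j$. For each
letter $y$ of $\alpha_0$, take new variables $y^0,\dots,y^\ell$. Replace $\N^jy$ by
$y^j$, and add the conjuncts $y^0\leftrightarrow\Box_\sim y$ and
$y^{j+1}\leftrightarrow\N y^j$ for $j<\ell$. The new formula has polynomial size,
and it is unifiable iff $\alpha_0$ is. \qed
\end{proof}

Two agents can encode an arbitrary directed graph $G$ in one cluster $C(G)$. The
points of $C(G)$ are the vertices and the edges of $G$, and a letter $p$ is true
exactly at the vertices. An $R_1$-class consists of a vertex and its outgoing
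edges. An $R_2$-class consists of a vertex and its incoming edges. Any further
$R_i$ are the identity. Put
\[
\D\varphi:=p\wedge\Diamond_1\big(\neg p\wedge\Diamond_2(p\wedge\varphi)\big).
\]
In $C(G)$, this formula is true exactly at the vertices that have a successor
satisfying $\varphi$.

\begin{lemma}\label{exp}
For $k\ge2$, admissibility of parameter-free rules is $\EX$-hard.
\end{lemma}

\begin{proof}
Let $\varphi$ be a formula of $\mathbf K$ with the universal modality, written with
diamonds, and let $p$ be a new variable. Obtain $\varphi^*$ by replacing the
ordinary diamond with $\D$ and the universal diamond with
$\Diamond_\sim(p\wedge\cdot)$. A countermodel to $\varphi$ on a graph $G$ gives a
countermodel to $p\to\varphi^*$ on $C(G)$. Conversely, take a valued cluster
refuting $p\to\varphi^*$. Its $p$-points form a countermodel to $\varphi$ if we
join $w$ to $w'$ whenever $wR_1w''R_2w'$ for some $w''$ where $p$ is false. So
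$\varphi$ is valid iff $\top/(p\to\varphi^*)$ is admissible. Apply (F2). \qed
\end{proof}

\begin{lemma}\label{undec}
For $k\ge2$, unifiability of formulas with one variable and one parameter is
$\Sigma^0_1$-hard.
\end{lemma}

\begin{proof}
Take a semigroup presentation with generators $g_1,\dots,g_n$ and finitely many
relations $u_i=v_i$, and take two words $u,v$. All these words are nonempty. Let
$p$ be a parameter, and for $0\le j\le n+1$ put
\[
\eta_j=\D^jp\wedge\neg\D^{j+1}p,\qquad\lambda_j=\D\eta_j\wedge\D^{n+2}p .
\]
For $1\le j\le n$ put
$\langle g_j\rangle\varphi=\lambda_0\wedge\D(\lambda_j\wedge\D(\lambda_0\wedge\varphi))$.
Extend this notation to words by composition, the empty word acting as the
identity. Define
\[
\Ax(x)=\bigwedge_i\Box_\sim\big(\langle u_i\rangle x\leftrightarrow\langle v_i\rangle x\big),
\qquad
\gamma=\Box_\sim\big(\langle u\rangle\lambda_{n+1}\leftrightarrow\langle v\rangle\lambda_{n+1}\big).
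\]
These formulas are time-free, and $\gamma$ has no variables. By (F4), it suffices
to show that $\Ax(x)\to\gamma$ is unifiable iff $u=v$ in the semigroup.

Suppose $u=v$, and fix a derivation. If its $j$th step passes between $w'u_iw''$
and $w'v_iw''$, put $\tau_j=\langle w''\rangle\lambda_{n+1}$. In a cluster satisfying
$\Ax(\tau_j)$, the formulas $\langle w'u_iw''\rangle\lambda_{n+1}$ and
$\langle w'v_iw''\rangle\lambda_{n+1}$ have the same truth set. Hence $\gamma$
holds in every cluster satisfying all the $\Ax(\tau_j)$. Put
\[
\sigma x=\bigvee_j\Big(\tau_j\wedge\neg\Ax(\tau_j)\wedge\bigwedge_{j'<j}\Ax(\tau_{j'})\Big).
\]
In any other cluster, $\sigma x$ coincides with the first $\tau_j$ for which
$\Ax(\tau_j)$ fails, and so $\Ax(\sigma x)$ fails there. Thus $\sigma$ is a unifier.

Suppose $u\ne v$. Let $S$ be the monoid with the same presentation, and write
$[w]$ for the value of a word $w$ in $S$. Then $[u]\ne[v]$. Let $G$ have the
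vertices $S\times\{0,\dots,n\}$ and $c_0,\dots,c_{n+1}$, and the edges
\[
\begin{array}{ll}
(s,0)\to(s,j)\to(s[g_j],0)&\quad(1\le j\le n),\\
(s,j)\to c_j,\qquad c_{j+1}\to c_j&\quad(0\le j\le n),\\
([u],0)\to c_{n+1}.
\end{array}
\]
An infinite path starts at each $(s,j)$, while the longest path from $c_j$ has
length $j$. So in $C(G)$ the formula $\eta_j$ defines $\{c_j\}$. Consequently
$\lambda_j$ defines $S\times\{j\}$ for $j\le n$, and $\lambda_{n+1}$ defines
$\{([u],0)\}$. For nonempty $w$, the formula $\langle w\rangle\varphi$ is therefore
true exactly at those $(s,0)$ for which $\varphi$ is true at $(s[w],0)$.

It follows that $\Ax(x)$ holds in $C(G)$ under every valuation of $x$. But at
$(1,0)$ the formula $\langle u\rangle\lambda_{n+1}$ is true and
$\langle v\rangle\lambda_{n+1}$ is false, so $\gamma$ fails. Hence every
substitution instance of $\Ax(x)\to\gamma$ fails in a model beginning with $C(G)$.
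\qed
\end{proof}

Theorem~\ref{upper} and Lemmas~\ref{pspace}--\ref{undec} together give our main
result.

\begin{theorem}\label{main}
Fix the number $k\ge0$ of agents in $LTK_r$.
\begin{enumerate}
\item Admissibility of rules without parameters is $\PS$-complete if $k\le1$, and
$\EX$-complete if $k\ge2$.
\item Admissibility of rules with parameters is decidable iff $k\le1$. It is
$\Pi_2^{\exp}$-complete if $k\le1$, and $\Pi^0_1$-complete if $k\ge2$.
\end{enumerate}
The lower bounds in {\rm2} hold for rules $\alpha/\bot$ with one parameter. For
$k\ge2$, one variable also suffices.
\end{theorem}

Let $\mathbf X$ be the logic of $\omega$-words whose only modality is ``next'',
written $\mathsf X$. The decidability result announced in \cite{vg} can now be
sharpened.

\begin{corollary}
Unifiability with parameters in $\mathbf X$ is $\Sigma_2^{\exp}$-complete. It
remains so for any fixed positive number of parameters.
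\end{corollary}

\begin{proof}
Take $k=0$. Translate $\varphi$ to $\varphi^\circ$ by replacing each letter $y$
with $\Box_\sim y$ and each $\mathsf X$ with $\N$. If $\sigma$ unifies $\varphi$ in
$\mathbf X$, then $x\mapsto(\sigma x)^\circ$ unifies $\varphi^\circ$ in $LTK_r$.
Conversely, restrict a unifier of $\varphi^\circ$ to models with one-point
clusters. There $\Box_\sim\psi$ means $\psi$ and $\Box_T\psi$ means
$\psi\wedge\mathsf X\psi$, so we obtain a unifier of $\varphi$, after replacing any
additional parameters by $\bot$.

Naming subformulas by new variables preserves unifiability and removes nested
occurrences of $\mathsf X$. The translation then has polynomial size, and
Theorem~\ref{upper} gives the upper bound. For the lower bound, the formula
$\alpha_0$ of Lemma~\ref{sigma} is equivalent to $\varphi^\circ$, where
$\varphi=\varepsilon(\mathsf X^\ell\bar x;\,p,\mathsf Xp,\dots,\mathsf X^{\ell-1}p;\,\bar x)$
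has polynomial size and one parameter. \qed
\end{proof}

\end{document}
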